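# Profile Maximum Likelihood Recovers the Good–Turing Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—What does maximum likelihood say about the total probability of the symbols absent from a sample of size $n$? If the distribution is known to be uniform, maximizing the likelihood of the sample's profile gives an asymptotically minimax estimator of this missing mass. We analyze profile maximum likelihood (PML) when the maximum is taken over all distributions, and prove the following.**

1) **On every sample, the PML estimate is at least the Good–Turing (GT) estimate minus $(\log n+3)/n$.**
2) **If the small probabilities are mildly spread out, the two estimates differ by a vanishing fraction of their error. The worst mean squared error of PML over this class is $\frac{0.608\ldots}{n}+o(\frac1n)$.**
3) **Under Zipf's law, the two estimates differ by at most $\mathrm{polylog}(n)/n$ with high probability.**
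4) **For uniform distributions the equivalence fails.**

**To our knowledge these are the first exact risk asymptotics for unrestricted PML. They follow from approximate likelihood equations for the profile likelihood, which we derive from a correlation inequality.**

## I. Introduction

Can the probability of the unseen symbols be estimated by maximum likelihood? The likelihood of the observed sequence is of no help, since its maximizer gives these symbols probability zero. The standard remedy is the Good–Turing formula [2], which comes from matching expectations. Orlitsky, Santhanam, Viswanathan and Zhang [3] proposed instead to discard the names of the symbols and maximize the likelihood of what remains. We show that for a broad class of distributions the two approaches give the same answer, to a precision finer than the sampling noise.

### A. Problem Set Up

Let $X_1^n$ be independent draws from a distribution $p$ on $\mathbb N$. For $r\ge1$, let $\Phi_r$ be the number of symbols seen exactly $r$ times. The *profile* is $\Phi=(\Phi_1,\Phi_2,\ldots)$, and $m=\sum_r\Phi_r$ is the number of distinct symbols. For $r\ge0$, let $M_r$ be the total probability of the symbols seen $r$ times, so that $M_0$ is the missing mass. For an estimator $M$ and a class $\mathcal P$, write
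$$R(M,p)=\mathbb E(M-M_0)^2,\qquad R(M,\mathcal P)=\sup_{p\in\mathcal P}R(M,p).$$

A *PML distribution* $\hat p$ maximizes the probability of the observed profile. As in [3], the maximum is over distributions with atoms $\hat p_1,\hat p_2,\ldots$ and a *continuous part* of mass $1-\sum_i\hat p_i$, each draw from which is a new symbol. A maximizer exists, and our results hold for every maximizer. The estimators we compare are
$$M_r^{\tt PML}=\mathbb E_{\hat p}[M_r\mid\Phi],\qquad M_r^{\tt GT}=\frac{(r+1)\Phi_{r+1}}n .$$
The continuous part counts as missing mass. We drop the subscript when $r=0$.

Let $L=\log n$ and $q_r(\lambda)=e^{-\lambda}\lambda^r/r!$. We call $np_j$ the *intensity* of symbol $j$. For $r\geq1$ put
$$g_r=\sum_jq_r(np_j),\qquad f_r=\sum_iq_r(n\hat p_i)+n\Big(1-\sum_i\hat p_i\Big)\mathbb I\{r=1\}.$$
These are the expected profiles of a sample of size $\mathrm{Poi}(n)$ from $p$ and from $\hat p$. Let $K=\sum_{r\ge1}g_r$, the expected number of distinct symbols under $p$.

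## II. Known Results and Our Contributions

Rajaraman, Thangaraj and Suresh [4] showed that the minimax risk has order $1/n$. Acharya, Bao, Kang and Sun [1] proved that the worst risk of $M^{\tt GT}$ is $\alpha_{\tt GT}/n+o(1/n)$, where
$$\alpha_{\tt GT}=\max_{\lambda>0}\big[(1+\lambda)e^{-\lambda}-e^{-2\lambda}\big]=0.608\ldots.$$
They also maximized the profile likelihood over uniform distributions. In the form that they analyze, this gives
$$M^{\tt ML}=1-m/k_e,\qquad\text{where }k_e(1-e^{-n/k_e})=m. \tag{1}$$
This estimator attains the minimax constant $0.570\ldots$ of the uniform class. Yi and You [5] recently proved that the minimax constant over all distributions is $\alpha_{\tt GT}$. Zhang [6] had shown that the singleton count is efficient in a Poisson mixture model.

The theory of unrestricted PML is much coarser. Its general guarantees come from a competitive argument of Acharya, Das, Orlitsky and Suresh [7], developed further in [8]. The strongest version, due to Han and Shiragur [9], reaches accuracy $\varepsilon\gg n^{-1/3}$, and Han [10] showed that this threshold is unavoidable for general properties. The error of GT is already $O(n^{-1/2})$, so these results cannot compare the two estimators.

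The closest precedent concerns the nonparametric maximum likelihood estimator (NPMLE) of a Poisson mixture. Lambert and Tierney [11] showed, under conditions on a fixed mixing distribution, that its fitted probabilities are asymptotically equivalent to the empirical ones. The NPMLE solves a concave problem with explicit optimality conditions [12], and it is a convex relaxation of PML [13]. Relaxations of PML are also studied in [14], [15]. Their guarantees concern the value of the likelihood.

### A. Why go below the noise level?

The classical case for maximum likelihood is that it attains the best constant, and not only the best rate. The result of [1] establishes this for PML in a one-parameter family, where the likelihood has a closed form. In general the profile likelihood is a permanent in an unbounded number of parameters. To obtain a constant or a limit law, one must locate the estimate with an error smaller than its own standard deviation.

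### B. Results

Our first result needs no assumption on how the sample was generated. Its first part extends equation (1) to unrestricted PML.

**Theorem 1.** *There is an absolute constant $C$ such that, for every sample of size $n\ge3$,*

*(a) $m-CL\le\sum_rf_r\le m$;*

*(b) $M^{\tt PML}\ge M^{\tt GT}-(L+3)/n$, and $M^{\tt PML}\le M^{\tt GT}$ if $\hat p$ has a continuous part;*

*(c) $M^{\tt PML}\ge M^{\tt ML}-CL^2/n$.*

**Definition 1.** Fix $B\ge2$ and let $\eta=e^{-\sqrt L}$. A distribution is *spread* at sample size $n$, written $p\in\mathcal S_B$, if

(i) $K\ge n^{1/B}$, and at least $K/L^B$ intensities lie in $[1/B,B]$;

(ii) there are $\lceil(\log L)^2\rceil$ intervals in $[0,B]$, at distance at least $\eta$ from one another, such that the intensities in each interval sum to at least $\eta K$.

Here are two families of examples.

- Suppose that $N(x)=\#\{j:p_j\ge x\}$ is regularly varying at zero with index $-\alpha$, where $0<\alpha<1$. Then $K\sim\Gamma(1-\alpha)N(1/n)$ [18], and $N(x)-N(2x)\ge cN(x)$ for small $x$. The intervals $[4^{-j},2\cdot4^{-j}]$, $j\ge0$, show that $p$ is spread for large $n$ if $B>1/\alpha$.
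- Suppose that symbols of total probability at least $1/L$ have evenly spaced intensities across a subinterval of $[1/B,B]$ of length at least $1/L$. Then $p$ is spread for large $n$, whatever the other probabilities are.

**Theorem 2.** *Fix $B\ge2$, $A>0$, $r\ge0$ and $z\in(0,1)$. For all large $n$ and all $p\in\mathcal S_B$, with probability at least $1-n^{-A}$,*
$$|M_r^{\tt PML}-M_r^{\tt GT}|\le\frac{\sqrt K}{nL^A},\qquad\sum_{t\ge1}z^t|f_t-\Phi_t|\le\frac{\sqrt K}{L^A}. \tag{2}$$
*Moreover, $\mathbb E(M^{\tt PML}-M^{\tt GT})^2=o(R(M^{\tt GT},p))$ uniformly over $\mathcal S_B$. Consequently*
$$R(M^{\tt PML},p)=(1+o(1))R(M^{\tt GT},p),\qquad R(M^{\tt PML},\mathcal S_B)=\frac{\alpha_{\tt GT}}n+o\Big(\frac1n\Big).$$

On this class, therefore, the central limit theorems for GT [19] also hold for PML. The second bound in (2) covers other properties. For example, PML predicts $-\sum_t(-z)^tf_t$ new symbols in a further sample of mean size $zn$. By (2) this is within $o(\sqrt K)$ of the Good–Toulmin estimate $-\sum_t(-z)^t\Phi_t$ [20].

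If the intensities fill an interval next to zero, the agreement is much closer.

**Theorem 3.** *Fix $B\ge2$, $A>0$ and $r\ge0$. Suppose that $K\ge n^{1/B}$ and that every subinterval of $(0,1]$ of length $L^{-2}$ contains at least $K/L^B$ intensities. There is $C=C(B,r)$ such that, for all large $n$, with probability at least $1-n^{-A}$,*
$$|M_r^{\tt PML}-M_r^{\tt GT}|\le\frac{L^C}n,\qquad|f_{r+1}-\Phi_{r+1}|\le L^C .$$

Every Zipf law $p_j=cj^{-\gamma}$, $\gamma>1$, satisfies the hypothesis with $B>\max(2,\gamma)$. Indeed $K\asymp n^{1/\gamma}$, and exactly $\lfloor(cn/x)^{1/\gamma}\rfloor$ intensities are at least $x$. The number of singletons then fluctuates by about $n^{1/(2\gamma)}$, and PML reproduces its observed value to within a power of $\log n$.

Some condition such as (ii) is necessary.

**Theorem 4.** *Let $p$ be uniform on $k$ symbols, where $n/k\to\lambda\in(0,\infty)$. There is $c>0$ such that $\Pr(M^{\tt PML}-M^{\tt GT}\ge c/\sqrt n)\ge1/3$ for all large $n$.*

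We do not determine the worst risk of PML over all distributions. Whether it equals $\alpha_{\tt GT}/n+o(1/n)$ remains open.

## III. Preliminaries and the Estimator

We use two consequences of the Poisson Chernoff bound. For integers $r\ge0$ and $T\ge1$,
$$q_r(\lambda)\le e^{-(\sqrt r-\sqrt\lambda)^2},\qquad\sum_{t>T}q_t(\lambda)\le\lambda e^{-T/4}\quad\text{if }\lambda\le T/4. \tag{3}$$

A *population* consists of summable intensities $\lambda_1,\lambda_2,\ldots\ge0$ and a number $d\ge0$. Atom $i$ appears $\mathrm{Poi}(\lambda_i)$ times, and there are $\mathrm{Poi}(d)$ further singletons, all independently. Let $P$ be the law of the resulting profile. Write $e_r$ for the $r$th unit vector, with $e_0=0$. A vector with a negative entry has probability zero.

The next lemma is a Rayleigh-type inequality. Its proof is a standard argument from the theory of stable polynomials [16].

**Lemma 1.** *For every population, every profile $\phi$, and all $r,s,t\ge0$,*
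$$P(\phi-e_s)\,P(\phi+e_s-e_r-e_t)\le P(\phi-e_r)\,P(\phi-e_t).$$

*Proof.* Equality holds if $s\in\{r,t\}$, so assume otherwise. Assume also that the left side is positive. We may replace $d$ by many small atoms, truncate, and pass to the limit. It thus suffices to treat $N$ atoms, with $N$ large and $d=0$.

In this proof only, give profiles a zeroth coordinate counting unseen atoms, and let $e_0$ be its unit vector. Set $\phi_0=N+1-\sum_{j\ge1}\phi_j$. For large $J$, the four probabilities are coefficients of the homogeneous polynomial
$$\prod_{i=1}^N\sum_{j=0}^Jq_j(\lambda_i)z_j .$$
This polynomial is *stable*: it has no zero with all $\operatorname{Im}z_j>0$. Nonzero partial derivatives of stable polynomials are stable [16].

Let $\kappa$ be $\phi-e_r-e_t$ with coordinate $s$ set to zero, and let $G$ be the derivative of order $\kappa$. By homogeneity, at the point $z=e_s$,
$$G=\kappa!\,P(\phi+e_s-e_r-e_t),\qquad\partial_r\partial_tG=(\kappa+e_r+e_t)!\,P(\phi-e_s),$$
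$$\partial_rG=(\kappa+e_r)!\,P(\phi-e_t),\qquad\partial_tG=(\kappa+e_t)!\,P(\phi-e_r).$$
Factoring $G$ in $z_r$ shows that $\operatorname{Im}(\partial_rG/G)\le0$ when all $\operatorname{Im}z_j>0$. By continuity this holds at $e_s+\mathrm i\delta e_t$ for small $\delta>0$. Dividing by $\delta$ and letting $\delta\to0$ gives $G\,\partial_r\partial_tG\le\partial_rG\,\partial_tG$ at $e_s$. Finally, $\kappa!(\kappa+e_r+e_t)!\ge(\kappa+e_r)!(\kappa+e_t)!$. □

If a population has total intensity $\tau$, then $P(\Phi)$ is $q_n(\tau)$ times the probability of $\Phi$ in $n$ draws from the normalized population. Since $q_n$ is largest at $n$, the population $n\hat p$ maximizes $P(\Phi)$ among populations of *any* total intensity. From now on $\lambda_i$, $d$ and $P$ refer to $n\hat p$.

Let $P_i$ be the profile law after atom $i$ is deleted, and let $a_{ir}=q_r(\lambda_i)$. We represent the continuous part by an extra index $\circ$, with $\lambda_\circ=0$, $P_\circ=P$ and $a_{\circ r}=d\,\mathbb I\{r=1\}$. Sums and suprema over $i$ include $\circ$. Thus $f_r=\sum_ia_{ir}$ for $r\ge1$. Define
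$$w_r^i=P_i(\Phi-e_r)/P(\Phi).$$
Given $\Phi$, atom $i$ appears $r$ times with probability $a_{ir}w_r^i$. Hence
$$nM_r^{\tt PML}=(r+1)\sum_ia_{i,r+1}w_r^i. \tag{4}$$

Changing $\lambda_i$ to $\lambda$ cannot increase the likelihood. Neither can adding an atom of intensity $\lambda$, which is the case $i=\circ$. Therefore
$$\sum_{r\ge0}q_r(\lambda)w_r^i\le1\quad\text{for all }\lambda\ge0,\text{ with equality at }\lambda=\lambda_i. \tag{5}$$
Take $\lambda=r$, and note also that $\partial P(\Phi)/\partial d=P(\Phi-e_1)-P(\Phi)$. We obtain
$$w_0^i\le1,\qquad w_r^i\le e\sqrt r\ \ (r\ge1),\qquad w_1^\circ\le1,\qquad dw_1^\circ=d. \tag{6}$$
In addition, $w_r^i=0$ for $r>n$.

Let $\chi$ be any profile. Counting the symbols seen $s\ge1$ times, and then all the symbols seen, gives
$$\sum_ia_{is}P_i(\chi-e_s)=\chi_sP(\chi), \tag{7}$$
$$\sum_{i\ne\circ}\big(P(\chi)-a_{i0}P_i(\chi)\big)+dP(\chi-e_1)=P(\chi)\sum_r\chi_r. \tag{8}$$
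In particular $\sum_ia_{is}w_s^i=\Phi_s$, and so $f_s\ge\Phi_s/(e\sqrt s)$.

## IV. Likelihood Equations for PML

Condition (5) involves a different sequence $w^i$ for each atom. In this section we show that one explicit sequence can replace them all. Put
$$\rho_{rs}=\frac{P(\Phi-e_r+e_s)}{P(\Phi)},\qquad\epsilon_{rs}^i=w_r^i-\rho_{rs}w_s^i .$$

**Lemma 2.** *For all $r,s\ge0$, we have $\epsilon_{rs}^i\ge0$ and $\sum_ia_{is}\epsilon_{rs}^i\le\rho_{rs}$.*

*Proof.* The case $r=s$ is trivial, so let $r\ne s$. Apply Lemma 1 to $P_i$, multiply by $q_t(\lambda_i)$, and sum over $t$. This gives
$$P_i(\Phi-e_s)P(\Phi+e_s-e_r)\le P_i(\Phi-e_r)P(\Phi),$$
which is the first claim.

If $s\ge1$, then (7) shows that the sum equals $(\Phi_s+1)\rho_{rs}-\Phi_s\rho_{rs}$. If $s=0$, subtract (8) for $\Phi-e_r$ from $\rho_{r0}$ times (8) for $\Phi$. The result is
$$\sum_ia_{i0}\epsilon_{r0}^i+d\Big(\rho_{r0}w_1^\circ-\frac{P(\Phi-e_r-e_1)}{P(\Phi)}\Big)=\rho_{r0}.$$
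The bracket is nonnegative by Lemma 1. □

Let $W_s=\sup_iw_s^i$ and $Y_{rs}=W_s\rho_{rs}$. Note that $W_0=1$, $Y_{rr}=W_r$ and $Y_{r0}=w_r^\circ$.

**Lemma 3.** *Let $n\ge3$ and $s\ge0$, and let $T\ge\max(16s,64L)$ be an integer. Then*
$$\sum_rq_r(\lambda)Y_{rs}\le1\ \text{ for all }\lambda\ge0,\qquad\sum_ia_{is}(W_s-w_s^i)\le2T .$$

*Proof.* Insert $w_r^i\ge\rho_{rs}w_s^i$ in (5) and take the supremum over $i$. This proves the first claim. Multiplying the equality in (5) by $W_s$ now gives
$$W_s=w_s^i\sum_rq_r(\lambda_i)Y_{rs}+W_s\sum_rq_r(\lambda_i)\epsilon_{rs}^i\le w_s^i+W_s\sum_rq_r(\lambda_i)\epsilon_{rs}^i .$$
Subtract $w_s^i$, multiply by $a_{is}$, and sum over $i$. By Lemma 2, each $r\le T$ contributes at most $q_r(r)Y_{rs}\le1$.

For $r>T$ use $W_s,\epsilon_{rs}^i\le e\sqrt n$. Splitting at $\lambda=T/4$ and applying (3) gives $q_s(\lambda)\sum_{r>T}q_r(\lambda)\le\lambda e^{-T/16}$. These terms therefore total at most $e^2n^2e^{-T/16}\le1$. □

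*Proof of Theorem 1.* Let $T=\lceil64L\rceil$. By (6) and (8),
$$m-\sum_rf_r=\sum_ia_{i0}(1-w_0^i).$$
This lies in $[0,2T]$ by Lemma 3, which proves (a).

By (4) and (7),
$$\Phi_1=w_1^\circ\,nM^{\tt PML}+\sum_i\lambda_ia_{i0}\epsilon_{10}^i .$$
The terms of the last sum are nonnegative. Those with $\lambda_i\le L$ total at most $L$, by Lemma 2. The others total at most $e\cdot ne^{-L}=e$. Together with (6), this proves (b).

Let $\hat\mu=d\delta_0+\sum_i\lambda_i\delta_{\lambda_i}$, a measure of mass $n$. The function $\psi(x)=\int_0^1x^t\,dt$ is concave, with $\psi'\ge1/2$ on $(0,1]$. We have
$$f_1=\int e^{-\lambda}d\hat\mu,\qquad\sum_rf_r=\int\psi(e^{-\lambda})\,d\hat\mu,\qquad\psi(M^{\tt ML})=m/n .$$
Jensen's inequality and (a) give $\psi(f_1/n)\ge\psi(M^{\tt ML})-2T/n$, so $f_1\ge nM^{\tt ML}-4T$. Splitting again at $\lambda_i=L$ gives
$$f_1-nM^{\tt PML}=\sum_i\lambda_ia_{i0}(1-w_0^i)\le2TL+1,$$
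which proves (c). □

From here on $n$ is large. The letter $Q$ denotes a quantity $L^C$, where $C$ depends only on $B$ and may change between occurrences. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Set
$$S=L^{11},\qquad H=\lceil L^{14}\rceil,\qquad T=16H,\qquad\omega(\lambda)=e^{-\lambda/S}.$$

Assume that $\Phi_2\ge1$. Then $\hat p$ has an atom, so every $f_r$ is positive. Define $\bar w_0=1$, $\bar w_r=\Phi_r/f_r$ for $r\ge1$, and
$$u_r=(1-\bar w_r)\,\mathbb I\{r\le H\},\qquad h(\lambda)=\sum_ru_rq_r(\lambda).$$
By (7), $\bar w_r$ is an average of the $w_r^i$ for $r\geq1$. Hence $\bar w_r\le W_r$, $|u_r|\le e\sqrt r$ and $|h(\lambda)|\le e\lambda$. Lemma 3 gives
$$\sum_ia_{ir}|w_r^i-\bar w_r|\le4T\qquad(0\le r\le H). \tag{9}$$
By (9), replacing $w_r^i$ with $\bar w_r$ in (4) changes it by at most $Q$, since the atoms with $\lambda_i>T$ contribute negligibly. As $f_{r+1}\le m$, it follows that
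$$n|M_r^{\tt PML}-M_r^{\tt GT}|\le(r+1)\,m\,(|u_r|+|u_{r+1}|)+Q\qquad(r<H). \tag{10}$$

For the NPMLE, the analogue of $h$ is nonnegative and vanishes on the fitted support [12]. The next lemma shows that PML nearly satisfies both conditions.

**Lemma 4.** *Suppose that $\Phi_2\ge m/Q$. Then*
$$h(\lambda)\ge-Q\sum_{t=1}^H\frac{q_t(\lambda)}{\Phi_t+1}-\lambda e^{-H/4}\qquad(0\le\lambda\le H/4), \tag{11}$$
$$\sum_i\omega(\lambda_i)\sum_{r=1}^Ha_{ir}u_r\le Q. \tag{12}$$

*Proof.* Let $0\le r,s\le H$. Lemma 3 gives $0\le Y_{rs}\le e\sqrt H$. If $W_s>0$, Lemmas 2 and 3 give
$$E_{rs}:=\sum_ia_{is}|w_r^i-Y_{rs}|\le(1+2T)\rho_{rs}\le Q/W_s .$$
Thus $E_{r0}\le Q$, and $E_{rs}\le Qf_s/\Phi_s$ when $s\ge1$ and $\Phi_s\ge1$.

Put $\sigma_0=0$ and $\sigma_t=1/(\Phi_t+1)$ for $t\ge1$. We claim that
$$|Y_{r,t+1}-Y_{rt}|\le Q(\sigma_t+\sigma_{t+1})\qquad(0\le t<H). \tag{13}$$
This is trivial if $\sigma_t$ or $\sigma_{t+1}$ equals one. Otherwise, compare both $Y$ values with $w_r^i$, using the weights $a_{i,t+1}$:
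$$f_{t+1}|Y_{r,t+1}-Y_{rt}|\le E_{r,t+1}+TE_{rt}+1 .$$
Here we used $a_{i,t+1}\le Ta_{it}$ for atoms with $\lambda_i\le T$, and (3) for the other atoms. The index $\circ$ has nonzero weight only if $t=0$, and then $w_r^\circ-Y_{r0}=0$.

Divide by $f_{t+1}\ge\Phi_{t+1}/Q$. This proves (13) for $t=0$. For $t\ge1$ we also need $f_t/f_{t+1}\le Q$. The moment sequence $t!f_t=\int\lambda^{t-1}e^{-\lambda}d\hat\mu$ is log-convex, so
$$\frac{(t+1)f_{t+1}}{f_t}\ge\frac{2f_2}{f_1}\ge\frac{\sqrt2\,\Phi_2}{e\,m}\ge\frac1Q .$$
This proves (13).

Now take $s=\lfloor\lambda\rfloor$, a mode of $\mathrm{Poi}(\lambda)$. Then $q_r(\lambda)\le q_t(\lambda)$ for every $t$ between $r$ and $s$. Summing (13) from $Y_{rr}$ to $Y_{rs}$ gives
$$\sum_{r=0}^Hq_r(\lambda)\bar w_r\le\sum_{r=0}^Hq_r(\lambda)Y_{rr}\le\sum_{r=0}^Hq_r(\lambda)Y_{rs}+Q\sum_{t=1}^Hq_t(\lambda)\sigma_t .$$
The first sum on the right is at most one by Lemma 3. With (3), this proves (11).

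For (12), write $u_r=(w_r^i-\bar w_r)+(1-w_r^i)$. The first parts contribute at most $4TH$ by (9). The second part contributes nothing for $i=\circ$, by (6). For an atom, (5) and (6) give
$$\sum_{r=1}^Ha_{ir}(1-w_r^i)\le e\sqrt n\sum_{r>H}q_r(\lambda_i).$$
After multiplication by $\omega(\lambda_i)$ these terms have negligible sum, as one sees by splitting at $\lambda_i=H/4$. □

## V. Upper Bounds on $|M^{\tt PML}-M^{\tt GT}|$

We first show that $h$ is small at the true intensities. We then deduce that its coefficients $u_r$ are small.

### A. Damping the frequent symbols

For a finite signed measure $\zeta$, let $F_r(\zeta)=\frac1r\int q_{r-1}\,d\zeta$. Put $\mu=\sum_jnp_j\delta_{np_j}$ and $\nu=\mu-\hat\mu$. Then $F_r(\nu)=g_r-f_r$, and $\nu$ has total variation at most $2n$. Define
$$\langle x,y\rangle=\sum_{r\ge1}\frac{e^{-r/S}x_ry_r}{f_r+1},\qquad D_r(t)=e^{tr}F_r(e^{-t\lambda}\nu).$$
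The next lemma says that damping the intensities by $\omega$ has almost the same effect as damping the counts. It rests on a derivative bound for differences of mixtures, in the spirit of Jiang and Zhang [17].

**Lemma 5.** $\|D(1/S)-D(0)\|\le\frac12\|D(0)\|+1$.

*Proof.* We show that, for $0\le t\le1/S$,
$$\|D'(t)\|^2\le CL^{21}\|D(t)\|^2+\text{negligible}. \tag{14}$$
Since $L^{21/2}/S\to0$, the lemma then follows from Gronwall's inequality.

Put $b_r=\int q_{r-1}(\lambda)e^{-t\lambda}d\nu$ and $c_r=e^{(2t-1/S)r}/(f_r+1)$. Using $\lambda q_{r-1}=rq_r$, we find
$$\|D(t)\|^2=\sum_rc_rb_r^2/r^2,\qquad\|D'(t)\|^2=\sum_rc_r(b_{r+1}-b_r)^2 .$$
We split the last sum into three ranges.

**Case 1: $r\le L^7$.** By (3), $(r+1)f_{r+1}\le(\sqrt r+L)^2f_r+1$. Hence $c_r\le CL^2c_{r+1}$, and this range contributes at most $CL^{16}\|D(t)\|^2$.

**Case 2: $r>L^{13}$.** We have $|b_r|\le2n(1+t)^{1-r}$. The $r$th term is therefore at most $Cn^2e^{-r/(2S)}$, and the sum is negligible.

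**Case 3: $L^7<r\le L^{13}$.** Cover this range by consecutive blocks $I=[x,x+k\ell)$, where $k=\lceil L^2\rceil$ and $\ell=\lfloor\sqrt x/L^3\rfloor$. The enlarged blocks $I'=[x-k\ell,x+2k\ell]$ have bounded overlap and length $O(\sqrt x/L)$.

On $I'$ we have $c_r\asymp c_x$. Indeed, if $|\sqrt\lambda-\sqrt x|\le L$, then $q_r(\lambda)/q_{r-1}(\lambda)=1+O(L/\sqrt x)$ throughout $I'$. The remaining intensities contribute negligibly to $f_r$.

Let $\nabla$ be the forward difference on $\mathbb Z$. Let $\mathsf A$ be the convolution operator with symbol $a(\theta)=|\ell^{-1}\sum_{j=0}^{\ell-1}e^{\mathrm ij\theta}|^2$. Write
$$\nabla=\nabla\big(1-(1-\mathsf A)^k\big)+\nabla(1-\mathsf A)^k .$$
Both kernels are supported in $[-k\ell,k\ell]$. The first operator has norm at most
$$\sup_\theta|e^{\mathrm i\theta}-1|\sqrt{k\,a(\theta)}\le2\sqrt k/\ell$$
on square-summable sequences. Its contribution on $I$ is therefore at most
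$$\frac{Ck}{\ell^2}\sum_{r\in I'}c_rb_r^2\le CL^8x\sum_{r\in I'}\frac{c_rb_r^2}{r^2}\le CL^{21}\sum_{r\in I'}\frac{c_rb_r^2}{r^2}.$$

Apply the second operator to the sequence $r\mapsto q_{r-1}(\lambda)$. The Fourier transform of this sequence has modulus at most $e^{-\lambda\theta^2/5}$ on $[-\pi,\pi]$, and $1-a(\theta)\le\ell^2\theta^2$. For $\lambda\ge x/2$, Fourier inversion bounds the result by
$$2\big(5k\ell^2/(e\lambda)\big)^k\le2(CL^{-4})^k .$$
For $\lambda<x/2$, (3) bounds the result on $I$ by $2^{k+1}e^{-cx}$. Both bounds remain negligible after we integrate against $|\nu|$, square, and multiply by $c_x\le e^{L^2}$. Summing over the blocks proves (14). □

### B. The function $h$ at the true intensities

Assume condition (i) of Definition 1. It also holds under the hypothesis of Theorem 3. Let $\mathcal E$ be the event that
$$m\le2K\quad\text{and}\quad|\Phi_r-g_r|\le L^2\sqrt{g_r+1}\ \text{ for all }1\le r\le H.$$
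Under Poisson sampling, $m$ and each $\Phi_r$ are sums of independent indicators. By Bernstein's inequality, $\mathcal E$ then fails with negligible probability. Conditioning on the sample size being $n$ multiplies this probability by at most $e\sqrt n$.

We work on $\mathcal E$. Since $g_2\ge K/Q$, we have $\Phi_2\ge m/Q$, so Lemma 4 applies. We also have
$$g_r+1\le Q(\Phi_r+1)\le Q(f_r+1)\qquad(1\le r\le H). \tag{15}$$

**Lemma 6.** *On $\mathcal E$,*
$$\sum_j\omega(np_j)|h(np_j)|\le Q,\qquad\sum_{1\le r\le S}(f_r+1)u_r^2\le Q .$$

*Proof.* Call the first sum $\Sigma$. By (11) and (15), the negative part of $h$ contributes at most $Q$ to it. Here the intensities above $H/4$ are negligible because $|h(\lambda)|\le e\lambda$. Using (12) for the second inequality, we get
$$\Sigma\le Q+\sum_ru_rF_r(\omega\mu)\le Q+\sum_ru_rF_r(\omega\nu).$$

Write $(f_r+1)u_r=\xi_r-D_r(0)$. Then $\xi_r=g_r-\Phi_r+u_r$ for $r\le H$, and $|\xi_r|\le n$ for $r>H$. Hence $\|\xi\|\le Q$, by (15) and the definition of $\mathcal E$. With $y=\|D(0)\|$, Lemma 5 gives
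$$\sum_ru_rF_r(\omega\nu)=\langle\xi-D(0),D(1/S)\rangle\le\|\xi\|\big(\tfrac32y+1\big)-\tfrac12y^2+y\le Q-\tfrac14y^2 .$$
Thus $\Sigma+y^2/4\le Q$. The second sum in the lemma is at most $e\|\xi-D(0)\|^2\le Q$. □

The first sum in Lemma 6 includes at least $K/Q$ symbols of bounded intensity. So $h$ is typically of size $Q/K$ at those intensities, although the relative sampling noise is $K^{-1/2}$. Both theorems follow from this gain.

### C. Proof of Theorem 3

Let $k=\lceil3L/\log L\rceil$ and $U(\lambda)=\sum_{r\le k}u_r\lambda^r/r!$. Since $|u_r|\le e\sqrt r$, we have $|U(\lambda)-e^\lambda h(\lambda)|\le n^{-2}$ on $[0,1]$. By Lemma 6 and the hypothesis, every subinterval of length $L^{-2}$ contains a point where $|U|\le Q/K$.

Markov's inequality for polynomials states that $\|U'\|_\infty\le2k^2\|U\|_\infty$ on $[0,1]$. Hence
$$\|U\|_\infty\le Q/K+2k^2L^{-2}\|U\|_\infty .$$
Since $k=o(L)$, this gives $\|U\|_\infty\le Q/K$. Applying Markov's inequality $r$ times yields
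$$|u_r|=|U^{(r)}(0)|\le(2k^2)^rQ/K\qquad(r\le k).$$
The theorem now follows from (10) and from $|f_r-\Phi_r|=f_r|u_r|\le2K|u_r|$. □

### D. Proof of Theorem 2

Let $k=\lceil(\log L)^2\rceil$ and $V(y)=\sum_{r\ge1}u_ry^{r-1}/r!$, so that $h(\lambda)=\lambda e^{-\lambda}V(\lambda)$. Lemma 6 gives $\int_{[0,B]}|V|\,d\mu\le Q$. By condition (ii), there are $\eta$-separated points $x_1,\ldots,x_k\in[0,B]$ with $|V(x_j)|\le Q/(\eta K)$.

Interpolate $V$ at these points, and let $y$ be complex with $|y|\le1$. By Lagrange's formula, the interpolant has modulus at most
$$k(2B/\eta)^k\,Q/(\eta K)=n^{o(1)}/K .$$
The interpolation error for the monomial $y^{r-1}$ is zero if $r\le k$. If $r>k$, the divided-difference formula bounds it by $\binom{r-1}kB^{r-1-k}(2B)^k\le(4B)^r$.

Condition (i) gives $g_r\ge K/(QB^rr!)$. By Lemma 6 and (15), it follows that $|u_r|\le Q\sqrt{B^rr!/K}$ for $r\le S$. The terms with $r>S$ are negligible because $|u_r|\le e\sqrt r$. Therefore
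$$|V(y)|\le\frac{n^{o(1)}}K+\frac Q{\sqrt K}\sum_{r>k}\frac{(4B^{3/2})^r}{\sqrt{r!}}\le\frac{(k!)^{-2/5}}{\sqrt K}.$$
For $r\le k/5$ we have $r!\le(k!)^{1/5}$, so Cauchy's estimate gives
$$|u_r|\le(k!)^{-1/5}K^{-1/2}\qquad(r\le k/5). \tag{16}$$

The first bound in (2) follows from (10) and (16). For the second, use (16) when $t\le k/5$. When $k/5<t\le S$, use $|f_t-\Phi_t|\le Q\sqrt K$, which follows from Lemma 6. When $t>S$, use $|f_t-\Phi_t|\le n$. This suffices because $z^{k/5}$ is eventually smaller than every fixed power of $1/L$.

It remains to compare the risks. The exact formula [4, eq. (6)] reads
$$n^2R(M^{\tt GT},p)=\mathbb E\Phi_1+\sum_j(np_j)^2(1-p_j)^n+n\sum_{j\ne l}p_jp_l(1-p_j-p_l)^{n-2}\big[n(p_j+p_l)^2-1\big].$$
The last term is at least $-\mathbb E[\Phi_1(\Phi_1-1)]/(n-1)\ge-\mathbb E\Phi_1$. Condition (i) therefore gives $n^2R(M^{\tt GT},p)\ge K/Q$. On the other hand, (2) gives
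$$n^2\,\mathbb E(M^{\tt PML}-M^{\tt GT})^2\le KL^{-2A}+n^{2-A}$$
for every $A$. This is $o(n^2R(M^{\tt GT},p))$ once $A$ is large. By the triangle inequality in $L^2$, the ratio of the two risks tends to one uniformly over $\mathcal S_B$.

The upper bound on $R(M^{\tt PML},\mathcal S_B)$ now follows from [1, Theorem 1]. For the lower bound, let $\lambda_*=0.85\ldots$ attain the maximum that defines $\alpha_{\tt GT}$. Take $J=\lfloor n/\lambda_*\rfloor$ intensities evenly spaced across $[n/J-1/L,\,n/J+1/L]$. This distribution is spread. In the exact formula above, the three terms divided by $n$ tend to $e^{-\lambda_*}$, $\lambda_*e^{-\lambda_*}$ and $-e^{-2\lambda_*}$. Their sum is $\alpha_{\tt GT}$. □

## VI. Lower Bound for Uniform Distributions

We now prove Theorem 4. Let $x=e^{-n/k}$, and let $\psi$ be as in the proof of Theorem 1. Then $\mathbb Em=n\psi(x)+O(1)$ and $\mathbb E\Phi_1=nx+O(1)$.

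By the classical occupancy limit theorem [21], $(m-\mathbb Em,\Phi_1-\mathbb E\Phi_1)/\sqrt k$ is asymptotically normal. The limiting covariance is that of the residuals of $\mathbb I\{Z\ge1\}$ and $\mathbb I\{Z=1\}$ after linear regression on $Z\sim\mathrm{Poi}(\lambda)$. It is nonsingular, because no nonzero combination of these two indicators is an affine function of $Z$.

By the delta method,
$$\sqrt n\,(M^{\tt ML}-M^{\tt GT})=\sqrt n\,\big(\psi^{-1}(m/n)-\Phi_1/n\big)$$
converges to a centered normal law with positive variance. For small $c>0$ it therefore exceeds $2c$ with probability at least $1/3$, for all large $n$. Theorem 1(c) gives $M^{\tt PML}\ge M^{\tt ML}-o(n^{-1/2})$, which completes the proof. □
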